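\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpc}{\overline{\mathbb{C}}_+}

\title{\LARGE \bf
Stable controllers for unstable systems with a long input delay: sharp asymptotics of the least order
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the number of states needed to compensate an input delay $D$. The plant is linear, controllable and single-input, with spectral abscissa $\alpha>0$. The controller is a finite-dimensional linear time-invariant state feedback. We determine, as $D\to\infty$, the least order of a stabilizing controller that is itself stable. It is comparable to $e^{\alpha D}$, and we give its exact leading term in terms of the unstable eigenvalues. For a first-order plant this term is $e^{\alpha D}/2$, whereas unstable controllers of order $O(D)$ exist. We also determine what unstable controller modes can save. If $k$ of them are allowed, with $k\to\infty$ and $k/D\to0$, the logarithm of the least order is $\alpha D-(1/\sigma+o(1))k\log(D/k)$, where $\sigma$ is the number of distinct eigenvalues of real part $\alpha$. Every stabilizing implementation of a predictor with subexponential order has at least a constant times $D$ unstable modes. Three examples illustrate the results.
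\end{abstract}

\section{INTRODUCTION}

Prediction is the standard way to control a system whose input acts after a long delay. It goes back to the Smith predictor \cite{Smith}, and it reaches unstable plants through finite spectrum assignment \cite{Manitius}, model reduction \cite{Artstein} or backstepping \cite{Krstic}. The resulting law stores a segment of the past input. Replacing this segment by finitely many numbers can destroy stability \cite{VanAssche}, and safe replacements were given in \cite{Mondie}, \cite{Mirkin}.

Recently, Toledo-Zucco, Gouaisbaut and Chapput \cite{Toledo} replaced the delay line in the predictor by a finite element model that is stable at every order. They obtain a dynamic state feedback, certify the closed loop by a linear matrix inequality, and find that a few states suffice in their examples. Their design aims at a small order and at stable internal dynamics. However, the model is fed by the control that it computes, so the controller, seen from the measurement to the input, need not inherit the stability of the model. This raises the question of whether any design can give a controller that is both small and stable. The question has a practical side, since an unstable controller diverges when the measurement is lost.

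Stabilization by a stable controller is called strong stabilization. For rational plants, its feasibility is decided by the parity interlacing property \cite{Youla}. In \cite{Sondergeld}, it is shown that the required order cannot be bounded in terms of the order of the plant. Low-order designs are available under restrictions on the right half-plane zeros \cite{Gundes}, \cite{OzbayGundes}. For delay systems, optimal controllers may have infinitely many unstable modes \cite{Flamm}. In \cite{Gumussoy}, infinite-dimensional stable controllers are designed for a class of delay systems by the logarithmic interpolation of \cite{Ganesh}. In \cite{Ozbay}, finite-dimensional stable controllers are shown to exist, under mild conditions, for strictly proper retarded plants with finitely many right half-plane poles and zeros. To our knowledge, the growth of the least order with the delay has not been determined.

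In this article, we determine this growth for the class of plants and controllers of \cite{Toledo}, including the leading constant. We then find the sharp rate at which unstable controller modes reduce the order, when their number is large but small compared with the delay. The lower bounds hold for all finite-dimensional linear time-invariant controllers, whether or not they come from a predictor.

Section \ref{Sec:Problem} states the problem and summarizes the results. Section \ref{Sec:Approx} constructs controllers with prescribed modes, and Section \ref{Sec:Necessary} gives two necessary conditions for closed-loop stability. The main theorems are proved in Section \ref{Sec:Order}. Examples follow in Section \ref{Sec:Examples}, and conclusions in Section \ref{Sec:Conclusions}.

\subsection*{Notation}
The open and closed right half-planes are $\Cp$ and $\Cpc$. A polynomial is Hurwitz if it has no zero in $\Cpc$, and $\chi_A(s)=\det(sI-A)$. Zeros and eigenvalues are counted with multiplicity, unless they are called distinct. The set $\mathcal S$ consists of the analytic functions $\Theta$ on $\Cp$ with $|\Theta|\le1$ and $\Theta(\bar s)=\overline{\Theta(s)}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $A$.

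\section{PROBLEM FORMULATION}\label{Sec:Problem}

\subsection{System in open loop}

The plant is
\begin{equation}\label{Eq:Plant}
\dot X(t)=AX(t)+BU(t-D),
\end{equation}
with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R$ and a known delay $D>0$. Throughout, $(A,B)$ is controllable and
\[
\alpha:=\max\{\re\lambda:\chi_A(\lambda)=0\}>0 .
\]
Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A$ in $\Cp$. An eigenvalue of real part $\alpha$ is called dominant, and $\sigma$ is the number of distinct dominant eigenvalues.

\subsection{System in closed loop}

A controller of order $N$ is a system with real matrices
\begin{equation}\label{Eq:Controller}
\Sigma_c\begin{cases}
\dot Z(t)=A_cZ(t)+B_cX(t),\quad Z(t)\in\mathbb R^N,\\
U(t)=K_1Z(t)+K_2X(t).
\end{cases}
\end{equation}
Its modes are the eigenvalues of $A_c$, and those in $\Cpc$ are called unstable. Put $p=\chi_A\chi_{A_c}$ and define the polynomial $q$ by
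\[
\frac{q(s)}{p(s)}=\big(K_2+K_1(sI-A_c)^{-1}B_c\big)(sI-A)^{-1}B .
\]
The closed loop is a retarded equation with characteristic function
\begin{equation}\label{Eq:Delta}
\Delta(s)=p(s)-q(s)e^{-sD}.
\end{equation}
It is asymptotically stable, or equivalently exponentially stable, if and only if $\Delta$ has no zero in $\Cpc$ \cite{Hale}. We call a pair $(p,q)$ of real polynomials \emph{stabilizing} if $p$ is monic, $\deg q<\deg p$, and \eqref{Eq:Delta} has no zero in $\Cpc$.

\begin{lemma}\label{Lem:Realize}
Every stabilizing pair in which $\chi_A$ divides $p$ comes from a stabilizing controller with $\chi_{A_c}=p/\chi_A$.
\end{lemma}
\begin{proof}
Let $N=\deg p-n$. By controllability, the entries of $\operatorname{adj}(sI-A)B$ form a basis of the polynomials of degree less than $n$. Hence $q=Y(s)\operatorname{adj}(sI-A)B$ for a row $Y$ of real polynomials of degree at most $N$. Realize the proper row $Y/(p/\chi_A)$ in observer canonical form.
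\end{proof}

\subsection{Problem statement}

Let $N_k(D)$ be the least order of a controller \eqref{Eq:Controller} that stabilizes \eqref{Eq:Plant} and has at most $k$ unstable modes. Thus $N_0(D)$ is the least order of a stable stabilizing controller. We seek the behavior of these numbers as $D\to\infty$. The answer involves
\begin{equation}\label{Eq:Gamma}
\Gamma(D)=\sup_{\Theta\in\mathcal S}\ \sum_{j=1}^r e^{\lambda_jD}\,\Theta(\lambda_j).
\end{equation}
The sum is real, and
\begin{equation}\label{Eq:GammaSize}
c\,e^{\alpha D}\le\Gamma(D)\le r\,e^{\alpha D}.
\end{equation}
Indeed, Lagrange interpolation in the variable $1/(s+1)$ shows that all conjugate-symmetric values of modulus $c$ at the distinct $\lambda_j$ are taken by some $\Theta\in\mathcal S$, if $c$ is small. One can therefore make every term of \eqref{Eq:Gamma} equal to $ce^{D\re\lambda_j}$. If all the $\lambda_j$ are real, then $\Gamma(D)=\sum_je^{\lambda_jD}$.

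\subsection{Main results}

Under the above assumptions, we prove the following:
\begin{itemize}
\item The least order of a stable controller satisfies $N_0(D)\sim\Gamma(D)/2$ as $D\to\infty$ (Theorem \ref{Th:Stable}).
\item If $k\to\infty$ and $k/D\to0$, then $N_k(D)=e^{\alpha D}(k/D)^{(1/\sigma+o(1))k}$ (Theorem \ref{Th:Unstable}).
\item For large $D$, an order at most $e^{\alpha_0D}$, with $\alpha_0<\alpha$ fixed, forces a number of unstable modes proportional to $D$ (Corollary \ref{Cor}).
\end{itemize}
The idea is that feedback has no effect during the first $D$ seconds. On that interval, the sum of $e^{\xi t}$ over the zeros $\xi$ of $p$ must resemble the corresponding sum for a stable system. The controller modes thus have to cancel a term of size $e^{\alpha D}$, and each stable mode contributes at most one in modulus. The next two sections make this precise in both directions.

\section{Approximation of the control law with prescribed modes}\label{Sec:Approx}

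Let $p_0$ and $p_\star$ be real monic polynomials of the same degree, with $p_\star$ Hurwitz. The zeros of $p_0$ are the prescribed open-loop modes, and $p_\star$ plays the role of a target. Define
\begin{equation}\label{Eq:v}
v(t)=\sum_{p_\star(\mu)=0}e^{\mu Dt}-\sum_{p_0(\xi)=0}e^{\xi Dt},
\end{equation}
\begin{equation}\label{Eq:E}
E=2+\max_{0\le t\le1}\big(|v'(t)|+|v''(t)|\big).
\end{equation}
The next result bounds the number of additional stable modes in terms of $E$ alone. The degree of $p_0$ does not enter, which will allow us to take it exponentially large.

\begin{proposition}\label{Prop}
There is a stabilizing pair $(p_0p_1,q)$ with $p_1$ Hurwitz and
\[
\deg p_1\le CE\log^2E,
\]
where $C$ is an absolute constant. If $\int_0^1|v(t)|\,dt/t<\log2$, one can take $p_1=1$.
\end{proposition}

The case $p_1=1$ is a form of the truncated predictor of \cite{Lin}. The general case uses Hermite's formula for rational interpolation with prescribed poles \cite{Walsh}.

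\begin{proof}
Replacing $s$ by $s/D$, we may assume that $D=1$.

\emph{Step 1: truncation.} Since $v(0)=0$, the function $\gamma(t)=v(t)/t=\int_0^1v'(xt)dx$ satisfies $|\gamma|,|\gamma'|\le E$ on $[0,1]$. For large $\re s$, Frullani's integral gives
\[
\frac{p_0(s)}{p_\star(s)}=\exp\int_0^\infty\gamma(t)e^{-st}dt .
\]
Let $\gamma_1$ equal $\gamma$ on $[0,1]$ and zero elsewhere, and let $g$ be its Laplace transform. With convolution on $[0,\infty)$, the functions $p_0/p_\star-1$ and $e^g-1$ are the Laplace transforms of
\[
\rho=\sum_{j\ge1}\frac{\gamma^{*j}}{j!},\qquad \rho_1=\sum_{j\ge1}\frac{\gamma_1^{*j}}{j!}.
\]
These agree on $[0,1]$, and $e^{2t}\rho_1\in L^1\cap L^2$. Put
\[
G(s)=1+\int_0^1\rho(t)e^{-st}dt,\quad F(s)=\int_0^\infty\rho_1(t+1)e^{-st}dt .
\]
As $\rho$ is the impulse response of a strictly proper rational function with denominator $p_\star$, so is $\rho(\cdot+1)$. Therefore
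\begin{equation}\label{Eq:G}
G=\frac{p_0-q_0e^{-s}}{p_\star}=e^g-e^{-s}F
\end{equation}
for a real polynomial $q_0$ with $\deg q_0<\deg p_0$.

If $\|\gamma_1\|_{L^1}<\log2$, then $\|\rho_1\|_{L^1}<1$. Hence $G$ has no zero in $\Cpc$, and $(p_0,q_0)$ is stabilizing.

In general, it suffices to find a real strictly proper $H=q_1/p_1$, with $p_1$ monic and Hurwitz, such that
\begin{equation}\label{Eq:Goal}
|e^{-g}(F-H)|\le1/2\quad\text{on }i\mathbb R .
\end{equation}
Indeed, $e^{-g}(F-H)$ is bounded and analytic on $\Cpc$, so \eqref{Eq:Goal} extends to $\Cpc$. By \eqref{Eq:G},
\[
p_0p_1-(q_0p_1-q_1p_\star)e^{-s}=p_\star p_1\big(e^g-e^{-s}(F-H)\big),
\]
and the right-hand side then has no zero in $\Cpc$.

\emph{Step 2: choice of the additional modes.} Put $M=30E$. A direct estimate and one integration by parts give
\begin{equation}\label{Eq:gBound}
|g(s)|\le\frac{M}{1+|\im s|},\qquad -2\le\re s\le0 .
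\end{equation}
Take $\Omega=2^J\ge M$ with $J$ an integer, and let
\[
b(s)=\prod_{j=1}^J\left(\frac{s+1-2^j}{s+1+2^j}\right)^{8\Omega}.
\]
Let $p_1$ be its denominator, of degree $8\Omega J$. For real $y$ we have $|b(iy)|=1/|b(-2+iy)|\le1$.

Write $x=1+|y|$. If $x\le\Omega$, choose $j\in\{1,\dots,J\}$ with $2^{j-1}\le x\le2^j$. Then
\[
\left|\frac{iy+1-2^j}{iy+1+2^j}\right|^2=1-\frac{4\cdot2^j}{(2^j+1)^2+y^2}\le1-2^{-j},
\]
which is at most $e^{-1/(2x)}$. Thus
\begin{equation}\label{Eq:bBound}
|b(iy)|\le e^{-2\Omega/x}\qquad\text{if }x\le\Omega .
\end{equation}
Let $f(z)=e^z(e^{g(z)}-1)$. For $z=-2+iy$, \eqref{Eq:gBound} gives $|f(z)|\le e^{-2}(M/x)e^{M/x}$. Using \eqref{Eq:bBound} when $x\le\Omega$, and $M/x\le1$ otherwise, we obtain
\begin{equation}\label{Eq:Two}
|e^{-g(iy)}b(iy)|\le e,\qquad
\left|\frac{f(z)}{b(z)}\right|\le\frac{M}{\max(\Omega,|y|)} .
\end{equation}

\emph{Step 3: interpolation.} The function $f$ is the two-sided Laplace transform of $\rho_1(\cdot+1)$. With $z=-2+iy$ and $\re s>-2$, Parseval's formula gives
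\[
F(s)=\frac1{2\pi}\int_{\mathbb R}\frac{f(z)}{s-z}\,dy .
\]
Define
\[
H(s)=\frac1{2\pi}\int_{\mathbb R}f(z)\,\frac{1-b(s)/b(z)}{s-z}\,dy .
\]
The integral converges absolutely. After multiplication by $p_1(s)$, the integrand is a polynomial in $s$ of degree less than $\deg p_1$. Hence $H=q_1/p_1$ is strictly proper, and it is real by symmetry. Moreover,
\[
F(s)-H(s)=\frac{b(s)}{2\pi}\int_{\mathbb R}\frac{f(z)}{b(z)}\,\frac{dy}{s-z}.
\]
At $s=i\omega$, \eqref{Eq:Two} yields
\[
\begin{split}
|e^{-g}(F-H)|&\le\frac{eM}{2\pi}\int_{\mathbb R}\frac{dy}{\max(\Omega,|y|)\sqrt{4+(y-\omega)^2}}\\
&\le\frac{eM}{2\pi}\,\frac{2\log(1+\Omega)+3}{\Omega}.
\end{split}
\]
Here the part $|y-\omega|\le\Omega$ is integrated directly, and the rest is bounded by the Cauchy--Schwarz inequality. So \eqref{Eq:Goal} holds when $\Omega$ is the first power of two above a sufficiently large absolute multiple of $E\log E$. Then $\deg p_1=8\Omega\log_2\Omega\le CE\log^2E$.
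\end{proof}

\section{Necessary conditions for closed-loop stability}\label{Sec:Necessary}

Let $(p,q)$ be a stabilizing pair and $d=\deg p\ge1$. Let $\Xi$ be the list of zeros of $p$ in $\Cp$, and let $d_-$ be the number of its other zeros. Define
\[
R(s)=\frac{\Delta(s)}{p(s)},\qquad \mathcal B(s)=\prod_{\xi\in\Xi}\frac{s-\xi}{s+\bar\xi}.
\]
Since $R=1-e^{-sD}q/p$, there is a constant $C_R$, depending on $R$, such that
\begin{equation}\label{Eq:Decay}
\left|\frac{R'(s)}{R(s)}\right|\le C_R\frac{e^{-D\re s}}{|s|}\quad\text{for large }|s|,\ s\in\Cpc .
\end{equation}

In both proofs below we may assume that $p$ has no imaginary zero. Indeed, $\Delta(s+\epsilon)$ comes from a stabilizing pair with this property for all small $\epsilon>0$. Its list $\Xi$ is shifted by $-\epsilon$, and both conclusions pass to the limit $\epsilon\to0$.

The first condition is a weighted phase integral, in the spirit of the sensitivity integral for delay systems \cite{Freudenberg}.

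\begin{lemma}\label{Lem:Weighted}
Let $\phi$ be entire, with $0\le\phi\le1$ on $i\mathbb R$ and $(1+|s|^2)e^{-sD}\phi(s)$ bounded on $\Cpc$. Then
\begin{equation}\label{Eq:Weighted}
d_-\ge-2\sum_{\xi\in\Xi}\re\phi(\xi)-\frac D{2\pi}\int_{\mathbb R}\phi(i\omega)\,d\omega .
\end{equation}
\end{lemma}
\begin{proof}
The function
\[
W(s)=e^{-sD}\frac{\Delta(-s)}{\Delta(s)}=\frac{p(-s)e^{-sD}-q(-s)}{\Delta(s)}
\]
is bounded and analytic on $\Cpc$, with modulus one on $i\mathbb R$. Hence $|W|\le1$ on $\Cpc$. The derivative of $\log|W|$ with respect to $\re s$ is therefore nonpositive on the axis, which means that
\begin{equation}\label{Eq:Phase}
\re\frac{\Delta'(i\omega)}{\Delta(i\omega)}\ge-\frac D2 .
\end{equation}
By \eqref{Eq:Decay}, $\phi R'/R$ decays like $|s|^{-3}$ in $\Cpc$. The residue theorem gives
\[
\sum_{\xi\in\Xi}\phi(\xi)=\frac1{2\pi}\int_{\mathbb R}\phi(i\omega)\Big(\frac{\Delta'}{\Delta}-\frac{p'}{p}\Big)(i\omega)\,d\omega .
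\]
A zero $\xi$ of $p$ contributes $-\re\xi/|i\omega-\xi|^2$ to $\re(p'/p)$. This is negative if $\xi\in\Xi$, and positive with integral $\pi$ otherwise. Taking real parts and using \eqref{Eq:Phase} and $0\le\phi\le1$, we obtain \eqref{Eq:Weighted}.
\end{proof}

The second condition loses a constant factor, but it can be used without knowing where the unstable modes are.

\begin{lemma}\label{Lem:Pointwise}
If $\re s\ge1/D$ and $p(s)\ne0$, then
\begin{equation}\label{Eq:Pointwise}
\left|\mathcal B(s)\frac{R'(s)}{R(s)}\right|\le30\,dD\,e^{-D\re s}.
\end{equation}
\end{lemma}
\begin{proof}
The function $R\mathcal B$ is analytic and zero-free on $\Cpc$, and tends to one at infinity. Let $g$ be its logarithm that tends to zero at infinity. We first bound $\im g$.

Put $L=e^{-sD}q/p$. The equation $|L(i\omega)|=1$ has at most $2d$ real solutions, which cut the axis into at most $2d+1$ intervals. Where $|L|\le1$, we have $\re R>0$, so $\arg R$ changes by less than $\pi$ between two points of the interval. Where $|L|\ge1$, write $R=-L(1-1/L)$. The same bound applies to $\arg(1-1/L)$. The total increase of $\arg L$ over these intervals is at most $2\pi d$, because each zero of $p$ or $q$ contributes at most $\pi$ and the delay decreases the phase. Finally, $\arg\mathcal B(i\omega)$ is nonincreasing. Hence
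\[
\im g(i\omega_2)-\im g(i\omega_1)\le(4d+1)\pi\quad\text{if }\omega_1<\omega_2 .
\]
Letting $\omega_1\to-\infty$ or $\omega_2\to\infty$ gives $|\im g|\le5\pi d$ on the axis, and thus on $\Cpc$.

The Schwarz--Pick lemma now gives $|g'|\le10d/\re s$ and $|\mathcal B'|\le1/(2\re s)$. Therefore $\mathcal BR'/R=\mathcal Bg'-\mathcal B'$ has modulus at most $11dD$ on the line $\re s=1/D$. By \eqref{Eq:Decay}, its product with $e^{sD}$ is bounded and analytic to the right of this line. The maximum principle and $11e<30$ give \eqref{Eq:Pointwise}.
\end{proof}

\section{Least order of the controller}\label{Sec:Order}

\subsection{Stable controllers}

We use two classical inequalities \cite[Ch.~6]{Boas}. If $\phi$ is entire of exponential type at most $T$ and $|\phi|\le1$ on $i\mathbb R$, then
\begin{equation}\label{Eq:PL}
|\phi(s)|\le e^{T|\re s|}.
\end{equation}
If $\phi$ is also real on $i\mathbb R$, the Duffin--Schaeffer inequality improves this to
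\begin{equation}\label{Eq:DS}
|\phi(s)|\le\cosh(T\re s).
\end{equation}

\begin{theorem}\label{Th:Stable}
Consider the single-input system \eqref{Eq:Plant}, with $(A,B)$ controllable and $\alpha>0$. As $D\to\infty$, the least order of a stabilizing controller \eqref{Eq:Controller} with $A_c$ Hurwitz is
\[
N_0(D)=\frac{\Gamma(D)}2\left(1+O\Big(\frac{\log D}{D}\Big)\right).
\]
In particular, if $\alpha$ is the only dominant eigenvalue and has multiplicity $m$, then $N_0(D)\sim\frac m2e^{\alpha D}$.
\end{theorem}
\begin{proof}
Put $\delta=1/D$ and $\eta=(\log D)/D$. By \eqref{Eq:GammaSize}, we have to show that $N_0=\Gamma/2+O(\eta e^{\alpha D})$. Note that the functions of $\mathcal S$ have uniformly bounded derivatives near each $\lambda_j$.

\emph{Step 1: lower bound.} Let $\Theta\in\mathcal S$ be continuous on $\Cpc$. Such functions give the same supremum in \eqref{Eq:Gamma}, as one sees from $\Theta(\cdot+\epsilon)$. With $T=D-\delta$, form the Fej\'er mean
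\[
\Theta_T(s)=\int_{\mathbb R}\frac{1-\cos Ty}{\pi Ty^2}\,\Theta(s+iy)\,dy .
\]
It belongs to $\mathcal S$. Since $|\Theta(\lambda_j+iy)-\Theta(\lambda_j)|\le C\min(|y|,1)$, we have $\Theta_T(\lambda_j)=\Theta(\lambda_j)+O(\eta)$. On the axis, $\Theta_T$ is the convolution of a bounded function with the Fej\'er kernel. It therefore extends to an entire function of exponential type at most $T$, and \eqref{Eq:PL} gives $|e^{-sT}\Theta_T(-s)|\le1$ on $\Cpc$. Define
\begin{equation}\label{Eq:Test}
\phi(s)=\frac{\sinh^2(\delta s/2)}{(\delta s)^2}\big(2-e^{sT}\Theta_T(s)-e^{-sT}\Theta_T(-s)\big).
\end{equation}
On $i\mathbb R$, the first factor lies in $[0,1/4]$ and the second in $[0,4]$. Thus $\phi$ satisfies the assumptions of Lemma \ref{Lem:Weighted}, and $\int\phi(i\omega)d\omega\le2\pi/\delta$. Also,
\[
-2\phi(\lambda_j)=\tfrac12e^{\lambda_jD}\Theta(\lambda_j)+O(\eta e^{\alpha D}).
\]
For a stable controller, $\Xi=(\lambda_1,\dots,\lambda_r)$ and $d_-=N+n-r$. Applying \eqref{Eq:Weighted} and taking the supremum over $\Theta$ gives $N\ge\Gamma/2-O(\eta e^{\alpha D})$.

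\emph{Step 2: a measure that reproduces the unstable modes.} Now put $T=D+\delta$, $J=\lceil\alpha D\rceil$, $\Omega=eJ/\delta=O(D^2)$, and
\[
w(s)=\left(\frac{\sinh(\delta s/J)}{\delta s/J}\right)^J .
\]
This function has exponential type $\delta$, and $w(\lambda_j)=1+O(\delta^2)$. For $\omega>0$,
\begin{equation}\label{Eq:Window}
|w(i\omega)|\le\min\{1,\ e^{-J}(\Omega/\omega)^J\}.
\end{equation}
Let $\mathcal V$ be the real space of even entire functions of exponential type at most $T$ that have real Taylor coefficients and tend to zero along $i\mathbb R$. Through $\omega\mapsto\phi(i\omega)$, it is a subspace of the real space $C_0([0,\infty))$ with the supremum norm. Consider the real functional
\[
\ell(\phi)=2\sum_{j=1}^r\frac{\phi(\lambda_j)}{w(\lambda_j)} .
\]
If $\phi\in\mathcal V$ has norm at most one, then \eqref{Eq:DS} shows that
\[
\Theta(s)=\frac{2e^{-T(s+\eta)}\phi(s+\eta)}{1+e^{-2T\eta}}
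\]
belongs to $\mathcal S$. Since $e^{-2T\eta}\le D^{-2}$,
\[
\begin{split}
2\phi(\lambda_j)&=(1+e^{-2T\eta})e^{\lambda_jT}\Theta(\lambda_j-\eta)\\
&=e^{\lambda_jD}\big(\Theta(\lambda_j)+O(\eta)\big).
\end{split}
\]
Consequently,
\begin{equation}\label{Eq:Norm}
\|\ell\|\le\Gamma(D)+O(\eta e^{\alpha D}).
\end{equation}
By the Hahn--Banach and Riesz theorems, $\ell$ is represented by a real measure $\nu_0$ on $[0,\infty)$ of total variation $\|\ell\|$. Taking $\phi(s)=w(s)\cosh(st)$ gives
\begin{equation}\label{Eq:Rep}
\int_0^\infty w(i\omega)\cos(\omega t)\,d\nu_0(\omega)=2\sum_{j=1}^r\cosh(\lambda_jt)
\end{equation}
for $0\le t\le D$.

Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition of the restriction of $w(i\omega)d\nu_0(\omega)$ to $[0,\Omega]$. We have $e^{-J}\|\ell\|=O(1)$. By \eqref{Eq:Window}, the part $\omega>\Omega$ of \eqref{Eq:Rep} is $O(1)$, and its first two derivatives in $t$ are $O(\Omega^2)$. In particular, using $t=0$,
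\begin{equation}\label{Eq:Balance}
\|\nu_+\|-\|\nu_-\|=O(1),\qquad\|\nu_+\|+\|\nu_-\|\le\|\ell\| .
\end{equation}

\emph{Step 3: the controller.} Let $N_*=\lfloor\frac12\min(\|\nu_+\|,\|\nu_-\|)\rfloor$, so that $2N_*\le\|\ell\|/2$. For $1\le h\le N_*$, put
\[
\omega_h^\pm=\min\{\omega:\nu_\pm([0,\omega])\ge2h\}.
\]
By \eqref{Eq:Balance}, the distribution function of $\nu_\pm$ differs by $O(1)$ from that of the measure with mass two at each $\omega_h^\pm$. Integration by parts in $\omega$ over $[0,\Omega]$ then shows that
\begin{equation}\label{Eq:Discrete}
2\sum_{h=1}^{N_*}(\cos\omega_h^+t-\cos\omega_h^-t)-2\sum_{j=1}^r\cosh\lambda_jt
\end{equation}
and its first two derivatives are $O(D\Omega^3)=O(D^7)$ on $[0,D]$. Choose
\[
\begin{split}
p_0(s)&=\chi_A(s)\prod_{h=1}^{N_*}\big((s+\epsilon)^2+(\omega_h^-)^2\big),\\
p_\star(s)&=(s+1)^n\prod_{h=1}^{N_*}\big((s+\epsilon)^2+(\omega_h^+)^2\big).
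\end{split}
\]
For $\epsilon=0$, the function $v(t/D)$ from \eqref{Eq:v} is the sum of \eqref{Eq:Discrete} and
\[
ne^{-t}+2\sum_{j=1}^r\cosh\lambda_jt-\operatorname{tr}e^{At}.
\]
All growing exponentials cancel in the last expression. Hence $E=O(D^9)$. By continuity, the same bound holds for a sufficiently small $\epsilon>0$, and then $p_\star$ and $p_0/\chi_A$ are Hurwitz. Proposition \ref{Prop} and Lemma \ref{Lem:Realize} give a stable stabilizing controller of order
\[
2N_*+O(D^{10})\le\tfrac12\|\ell\|+O(D^{10}).
\]
With \eqref{Eq:Norm}, this is the required upper bound.

In the particular case, $\Gamma(D)\sim me^{\alpha D}$ by the triangle inequality and the choice $\Theta=1$.
\end{proof}

\subsection{Controllers with unstable modes}

An unstable controller mode can cancel much more than a stable one. The next theorem measures how much. The factor in part (a) has the same form as in Tur\'an's lower bounds for power sums \cite{Turan}. Part (c) is included for comparison, and its constant is not optimized.

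\begin{theorem}\label{Th:Unstable}
Under the assumptions of Theorem \ref{Th:Stable}, the following statements hold.

(a) There is $c>0$ such that, if a stabilizing controller of order $N$ has at most $k$ modes in $\Cp$ and $\kappa:=k+r\le cD$, then
\begin{equation}\label{Eq:Lower}
N+n\ge e^{\alpha D}\Big(\frac{c\kappa}{D}\Big)^{\kappa/\sigma}.
\end{equation}

(b) If $k\to\infty$ and $k/D\to0$, then
\[
\log N_k(D)=\alpha D-\Big(\frac1\sigma+o(1)\Big)k\log\frac Dk .
\]

(c) Let $\varrho_A$ be the spectral radius of $A$ and let $J=\lceil e(1+\varrho_AD)+\log(3n)\rceil$. For every $D>0$, there is a stabilizing controller of order $n(J-1)$, with no restriction on its modes.
\end{theorem}
\begin{proof}
(a) Fix $\beta\in(0,\alpha/2]$ such that the open discs of radius $2\beta$ around the distinct dominant eigenvalues are disjoint. Assume that $\rho_0:=\kappa/D\le\beta$. The list $\Xi$ has at most $\kappa$ elements. So one of the discs, with center $\lambda$, contains $\kappa'\le\kappa/\sigma$ of them. Call these elements near, and note that $\lambda$ is one of them.

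By Chebyshev's inequality for monic polynomials, there is $\rho\in(0,\rho_0]$ with
\[
\prod_{\xi\text{ near}}\big|\rho-|\xi-\lambda|\big|\ge(\rho_0/4)^{\kappa'} .
\]
On the circle $|s-\lambda|=\rho$ we have $1/D\le\alpha-\rho_0\le\re s\le2\alpha$. It follows that
\[
\left|\frac{s-\xi}{s+\bar\xi}\right|\ge\frac{|s-\xi|}{|s-\xi|+4\alpha}.
\]
The right-hand side is at least $|\rho-|\xi-\lambda||/(5\alpha)$ if $\xi$ is near, and at least $\beta/(5\alpha)$ otherwise. Thus, on this circle,
\[
|\mathcal B(s)|\ge\Big(\frac\beta{5\alpha}\Big)^\kappa\Big(\frac{\rho_0}{20\alpha}\Big)^{\kappa/\sigma}.
\]
The circle encloses at least one pole of $R$ and no zero. The argument principle and Lemma \ref{Lem:Pointwise} give
\[
\begin{split}
1&\le\rho\max_{|s-\lambda|=\rho}|R'/R|\\
&\le30\kappa(N+n)e^{\kappa-\alpha D}\Big(\frac{5\alpha}\beta\Big)^\kappa\Big(\frac{20\alpha D}{\kappa}\Big)^{\kappa/\sigma}.
\end{split}
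\]
Since $30\kappa\le30^\kappa$, this proves \eqref{Eq:Lower} for a small $c$.

(b) The lower bound on $N_k$ follows from (a). For the upper bound, fix $\theta\in(0,1)$ and put $J=\lfloor k/\sigma\rfloor$ and $l=\lfloor\theta J\rfloor+1$. Let $\lambda$ be a dominant eigenvalue, of multiplicity $m_\lambda$. For large $k$, Lemma \ref{Lem:Cluster} in the Appendix gives a conjugation-invariant list $z_{\lambda,1},\dots,z_{\lambda,J}$ in the disc $|z|\le J$ such that
\[
f_\lambda(t)=m_\lambda+\sum_{j=1}^Je^{z_{\lambda,j}t}
\]
vanishes to order at least $l$ at $t=1$. Use the same list for $\lambda$ and $\bar\lambda$. With $\lambda$ running over the distinct dominant eigenvalues, define the real polynomials
\[
p_0=\chi_A\prod_\lambda\prod_{j=1}^J\Big(s-\lambda-\frac{z_{\lambda,j}}D\Big),\quad p_\star=\Big(s+\frac1D\Big)^{n+\sigma J}.
\]
The dominant eigenvalues and the new zeros contribute $-\sum_\lambda e^{\lambda Dt}f_\lambda(t)$ to $v(t)$. For $h=0,1,2$ and $t\in[0,1]$, Taylor's formula at $t=1$ gives
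\[
|f_\lambda^{(h)}(t)|\le J^{l+1}e^J\frac{(1-t)^{l-h}}{(l-h)!}.
\]
Using $x^je^{-x}\le j!$ with $x=\alpha D(1-t)$, we get
\[
e^{\alpha Dt}|f_\lambda^{(h)}(t)|\le Je^J(\alpha D)^h\Big(\frac J{\alpha D}\Big)^le^{\alpha D}.
\]
Let $\alpha'\in[0,\alpha)$ bound the real parts of the other eigenvalues of $A$. Once $J\le\alpha D$,
\[
E\le CD^2\Big(Je^J\Big(\frac J{\alpha D}\Big)^{\theta J}e^{\alpha D}+e^{\alpha'D}\Big).
\]
Proposition \ref{Prop} and Lemma \ref{Lem:Realize} give a stabilizing controller with at most $\sigma J\le k$ unstable modes, of order at most $k+CE\log^2E$.

In the limit considered, $k\log(D/k)=o(D)$, so the term $e^{\alpha'D}$ is negligible. Moreover, $k$ and $\log D=\log k+\log(D/k)$ are both $o(k\log(D/k))$. Hence
\[
\log N_k(D)\le\alpha D-\Big(\frac\theta\sigma+o(1)\Big)k\log\frac Dk .
\]
Since $\theta<1$ is arbitrary, (b) follows.

(c) With $\lambda$ now running over all $n$ eigenvalues of $A$, take
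\[
p_0=\prod_\lambda\Big(\Big(s+\frac1D\Big)^J-\Big(\lambda+\frac1D\Big)^J\Big),\quad p_\star=\Big(s+\frac1D\Big)^{nJ}.
\]
Then $p_0$ is real and divisible by $\chi_A$. Summing over the $J$th roots of unity gives
\[
v(t)=-Je^{-t}\sum_\lambda\sum_{h\ge1}\frac{((1+\lambda D)t)^{hJ}}{(hJ)!}.
\]
Put $x=e(1+\varrho_AD)$. We have $(hJ)!\ge(J/e)^{hJ}$ and $(x/J)^J\le e^{x-J}\le1/(3n)$. Therefore
\[
\int_0^1\frac{|v(t)|}t\,dt\le n\sum_{h\ge1}(3n)^{-h}\le\frac12<\log2 .
\]
The last assertion of Proposition \ref{Prop} and Lemma \ref{Lem:Realize} complete the proof.
\end{proof}

\begin{corollary}\label{Cor}
Under the same assumptions, for every $\alpha_0<\alpha$ there is $c_0>0$ such that, for all large $D$, every stabilizing controller of order at most $e^{\alpha_0D}$ has more than $c_0D$ modes in $\Cp$.
\end{corollary}
\begin{proof}
Apply \eqref{Eq:Lower} with $k=\lfloor c_0D\rfloor$, and use $c_0\log(1/c_0)\to0$ as $c_0\to0$.
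\end{proof}

\begin{remark}
The controller of \cite{Toledo} has the form \eqref{Eq:Controller} with $A_c=E_d^{-1}(A_d+B_dK_1)$, where $(E_d,A_d,B_d)$ is the stable model of the delay line. Corollary \ref{Cor} applies to this matrix for every basis, mesh and gain for which the closed loop is asymptotically stable.
\end{remark}

\begin{remark}\label{Rem:Output}
Suppose that only $y=C_yX\in\mathbb R$ is measured. The lower bounds still hold, since output feedback is a special case of \eqref{Eq:Controller}. If $a(s)=C_y\operatorname{adj}(sI-A)B$ is Hurwitz, the upper bounds hold with $n-1$ additional stable states. To see this, put $j=n-1-\deg a$ and use the proper controller $q/(\chi_{A_c}a\,(1+\epsilon s)^j)$. The characteristic function becomes a constant multiple of
\[
a\,(1+\epsilon s)^j\Delta\cdot\Big(1+\frac{qe^{-sD}}\Delta\big(1-(1+\epsilon s)^{-j}\big)\Big).
\]
The function $q/\Delta$ is bounded on $\Cpc$ and vanishes at infinity. So the last factor tends to one uniformly on $\Cpc$ as $\epsilon\to0^+$.
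\end{remark}

\section{Examples}\label{Sec:Examples}

The first two examples use the plants considered in \cite{Toledo}, with longer delays. The third shows the role of $\Theta$ in \eqref{Eq:Gamma}. All numbers come from the formulas above.

\subsection{Example 1. Unstable first-order system \cite{VanAssche}}

Let $A=B=1$. Theorem \ref{Th:Stable} gives $N_0(D)\sim e^D/2$. For an explicit bound, take $\Theta_T=1$ and $T=D-\delta$ in \eqref{Eq:Test}, with any $0<\delta\le D/2$. The Fourier transform of the first factor of \eqref{Eq:Test} on the axis vanishes outside $(-\delta,\delta)$, so $\int\phi(i\omega)d\omega=\pi/\delta$. Lemma \ref{Lem:Weighted} gives
\begin{equation}\label{Eq:Explicit}
N_0(D)\ge\cosh(D-\delta)-1-\frac D{2\delta}.
\end{equation}
Table \ref{Table} compares this bound with the order in Theorem \ref{Th:Unstable}(c). At $D=10$, thirty states suffice, but a stable controller needs more than ten thousand.

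\begin{table}[h]
\caption{Controller orders for Example 1}\label{Table}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$D$ & $\delta$ & Necessary if stable & Sufficient if unrestricted\\ \hline
$5$ & $0.2$ & $48$ & $17$\\
$10$ & $0.02$ & $10\,545$ & $30$\\
$20$ & $0.0002$ & $2.42\times10^8$ & $58$\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Example 2. Two third-order systems \cite{Krstic}, \cite{Marquez}}

The system of \cite{Krstic} has $\chi_A=s^3+s^2-2s-9$. The stirred tank reactor of \cite{Marquez}, in the realization of \cite{Toledo}, has $\chi_A=s^3+9.331s^2+16.888s-34.4336$. Each has exactly one eigenvalue in $\Cp$, with $\alpha\approx2.069$ and $\alpha\approx1.177$, respectively. In both cases $N_0(D)\sim e^{\alpha D}/2$. The output of the reactor has a constant numerator $a$. By Remark \ref{Rem:Output}, the same asymptotic formula holds when only this output is measured.

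\subsection{Example 3. Unstable oscillator}

Let $A$ be a $2\times2$ matrix with eigenvalues $\lambda=\alpha+i\omega_0$ and $\bar\lambda$, where $\vartheta=\arg\lambda\in(0,\pi/2)$. For $\Theta\in\mathcal S$ other than $\pm1$, put $Y=(1+\Theta)/(1-\Theta)$. The Schwarz--Pick lemma at $\lambda$ and $\bar\lambda$ gives $|\arg Y(\lambda)|\le\vartheta$. Every such value is taken by some $Y(s)=xs^\tau$ with $x>0$ and $|\tau|\le1$. Thus $\Theta(\lambda)$ ranges over the intersection of the two closed discs with centers $\pm i\cot\vartheta$ and radius $1/\sin\vartheta$.

Maximizing $\re(e^{i\omega_0D}\Theta(\lambda))$ over this lens, we obtain $N_0(D)\sim e^{\alpha D}\Lambda(\omega_0D)$, where
\[
\Lambda(x)=\begin{cases}
|\cos x|,&|\sin x|\le\cos\vartheta,\\[1mm]
\dfrac{1-|\sin x|\cos\vartheta}{\sin\vartheta},&|\sin x|\ge\cos\vartheta .
\end{cases}
\]
The factor in front of $e^{\alpha D}$ oscillates with the delay between $\tan(\vartheta/2)$ and $1$.

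\section{Conclusions and future work}\label{Sec:Conclusions}

For controllable, exponentially unstable single-input plants, we have found the leading term of the least order of a stable linear time-invariant state feedback as the input delay grows. We have also found the logarithmic saving produced by $k$ unstable modes when $k\to\infty$ and $k=o(D)$. For long delays, a reduced-order predictor is therefore an unstable system, however the delay line is discretized.

Our constructions concern nominal stability only, and we claim no robustness margin for them. Three questions remain open: the exact exponential rate of $N_k(D)$ when $k$ is proportional to $D$, the leading term for outputs with right half-plane zeros, and the case of several inputs with different delays.

\appendix
\subsection{Power sums with a zero of high order}

The points below are placed near a reflected Szeg\H{o} curve. The link between that curve and polynomials with an exponential weight is studied in \cite{Pritsker}. The estimates that we need are proved here.

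\begin{lemma}\label{Lem:Cluster}
Fix $\theta\in(0,1)$ and an integer $m\ge1$. For every large integer $J$, there is a conjugation-invariant list $z_1,\dots,z_J$ with $|z_j|\le J$ such that $f(t)=m+\sum_je^{z_jt}$ satisfies $f^{(h)}(1)=0$ for all integers $0\le h\le\theta J$.
\end{lemma}
\begin{proof}
In this proof, constants depend only on $\theta$ and $m$. Let $\varphi(u)=ue^{1+u}$ and, for $0<\tau\le1$, let
\[
\mathcal K_\tau=\{u:|u|\le1,\ |\varphi(u)|\le\tau\}.
\]
On the unit circle $|\varphi|\ge1$, so $|\varphi|=\tau$ on $\partial\mathcal K_\tau$. By Rouch\'e's theorem, each point of the open unit disc has exactly one preimage under $\varphi$ in that disc. This defines an analytic branch $\varphi^{-1}$ that commutes with conjugation. For $\tau<1$, $\mathcal K_\tau$ is a closed Jordan domain with analytic boundary inside the open unit disc.

Fix $\varrho=(1+\theta)/2$, $\tau=\varrho e^{1-\varrho}<1$ and $\mathcal K=\mathcal K_\tau$. Then $-\varrho\in\partial\mathcal K$. Let $\Psi$ be the real space of functions
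\[
\psi(u)=e^{Ju}P(u),\qquad P\text{ real},\ \deg P\le\theta J,
\]
with the norm $\|\psi\|=\max_{\mathcal K}|\psi|$. This space is closed under differentiation.

\emph{Step 1: the value at the origin is small.} For $u\in\mathcal K_1$,
\[
|\varphi(\theta u)|=\theta|\varphi(u)|e^{-(1-\theta)\re u}\le\theta e^{1-\theta}<\tau .
\]
Thus $\theta\mathcal K_1\subset\mathcal K$. The function
\[
\log|\psi(u)|-\theta J\log|\varphi(u/\theta)|=\log|P(u)|-\theta J\log\frac{e|u|}\theta
\]
is subharmonic and bounded above outside $\theta\mathcal K_1$, and is at most $\log\|\psi\|$ on the boundary of that set. By the maximum principle,
\[
|\psi(u)|\le\|\psi\|\,|\varphi(u/\theta)|^{\theta J},\qquad u\notin\theta\mathcal K_1 .
\]
Since $\varrho>\theta$, the point $-\varrho$ lies outside $\theta\mathcal K_1$, and $|\varphi(-\varrho/\theta)|<1$. So $|\psi|\le e^{-cJ}\|\psi\|$ on a fixed arc of $\partial\mathcal K$ around $-\varrho$. This arc has positive harmonic measure at the origin, and therefore
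\begin{equation}\label{Eq:Origin}
|\psi(0)|\le e^{-cJ}\|\psi\| .
\end{equation}

\emph{Step 2: sampling.} Let $\mathcal G$ be the Green function of the exterior of $\mathcal K$ with pole at infinity. The function $\log|\psi|-J\log|\varphi|+(1-\theta)J\mathcal G$ is subharmonic and bounded above outside $\mathcal K$. Hence, for $u\notin\mathcal K$,
\begin{equation}\label{Eq:Exterior}
|\psi(u)|\le\|\psi\|\,\big(|\varphi(u)|/\tau\big)^Je^{-(1-\theta)J\mathcal G(u)} .
\end{equation}
Write $\psi(\varphi^{-1}(\tau\zeta))=\sum_{h\ge0}a_h\zeta^h$. On the image of the circle $|\zeta|=\tau^{-1/2}$, $\mathcal G$ has a positive minimum. Cauchy's estimate and \eqref{Eq:Exterior} give $|a_h|\le e^{-cJ}\tau^{(h-J)/2}\|\psi\|$, so
\begin{equation}\label{Eq:Tail}
\sum_{h\ge J}|a_h|\le Ce^{-cJ}\|\psi\| .
\end{equation}
Put $u_j=\varphi^{-1}(\tau e^{2\pi ij/J})$, with $j$ taken modulo $J$. For $0\le h<J$,
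\begin{equation}\label{Eq:DFT}
\frac1J\sum_j\psi(u_j)e^{-2\pi ijh/J}=a_h+a_{h+J}+\cdots .
\end{equation}
Take $h=0$ and note that $a_0=\psi(0)$. By \eqref{Eq:Origin} and \eqref{Eq:Tail}, the functional $S(\psi)=m\psi(0)+\sum_j\psi(u_j)$ satisfies
\begin{equation}\label{Eq:Residual}
\|S\|\le CJe^{-cJ}.
\end{equation}
Summing moduli in \eqref{Eq:DFT} over $h$ and using \eqref{Eq:Tail} gives $\|\psi\|\le2J\max_j|\psi(u_j)|$ for large $J$. Also, $\|\psi\|\le|\psi(0)|+C\|\psi'\|$, so \eqref{Eq:Origin} gives $\|\psi\|\le C\|\psi'\|$. Applying the sampling bound to $\psi'$, we obtain
\begin{equation}\label{Eq:Sample}
\|\psi\|\le CJ\max_j|\psi'(u_j)| .
\end{equation}

\emph{Step 3: moving the nodes.} Let $\mathcal X$ be the real space of vectors $x\in\mathbb C^J$ with $x_{-j}=\bar x_j$, equipped with the Euclidean norm. It contains $(\psi'(u_j))_j$ for each $\psi\in\Psi$. By \eqref{Eq:Sample} and duality, every real functional $\ell$ on $\Psi$ can be written as
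\[
\ell(\psi)=\sum_jx_j\psi'(u_j),\qquad x\in\mathcal X,\quad|x|\le CJ\|\ell\| .
\]
Let $\mathcal R\ell$ be the solution of least norm. It depends linearly on $\ell$.

By \eqref{Eq:Exterior}, $|\psi|\le C\|\psi\|$ within distance $2/J$ of $\mathcal K$. Hence $|\psi''|\le CJ^2\|\psi\|$ within distance $1/J$. For $x\in\mathcal X$ with $|x|\le J^{-4}$, the real functional
\[
Q_x(\psi)=\sum_j\big(\psi(u_j+x_j)-\psi(u_j)-x_j\psi'(u_j)\big)
\]
therefore has norm at most $CJ^2|x|^2\le CJ^{-6}$. With \eqref{Eq:Residual}, this shows that the continuous map $x\mapsto-\mathcal R(S+Q_x)$ sends the ball $|x|\le J^{-4}$ into itself for large $J$. By Brouwer's theorem it has a fixed point $x$, which satisfies
\[
m\psi(0)+\sum_j\psi(u_j+x_j)=0\qquad\text{for all }\psi\in\Psi .
\]
Set $z_j=J(u_j+x_j)$. This list is conjugation-invariant, and $|z_j|\le J$ for large $J$. The choice $\psi(u)=(Ju)^he^{Ju}$ gives $f^{(h)}(1)=0$ for $0\le h\le\theta J$.
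\end{proof}

\end{document}
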